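# Short Proofs for Three-Factor Group-and-Shuffle Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider products of three block-diagonal matrices separated by fixed permutations. Aliev and Rakhuba showed that an orthogonal product of this kind can be rewritten with orthogonal blocks, and that for certain block sizes these products do not form a manifold. We give short proofs of both results. The first follows by applying the Gram–Schmidt process to the two sides of one equation. The second reduces, through the polar decomposition and the Cayley transform, to the fact that $\lambda\mapsto\lambda^2$ has degree two. This argument also removes the size restrictions: the perfect shuffle family with $q\ge2$ outer blocks of size $p\ge2$ is a manifold exactly when $q=2$.

## 1. Introduction

Alternating block-diagonal factors with permutations is a cheap way to build dense matrices. Monarch matrices [3] are of this form, as is the more general *Group-and-Shuffle* ($\mathcal{GS}$) family [6] used in orthogonal fine-tuning. To optimize over the orthogonal members of such a family, one needs to know whether orthogonal blocks produce all of them, and whether they form a manifold. For two factors both answers are positive [6, 2]. This paper concerns three factors.

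**Definition 1.1.** Fix $N\times N$ permutation matrices $P_1,P_2$ and, for each $i=1,2,3$, a partition of $\{1,\dots,N\}$ into consecutive blocks. The class $\mathcal A_3$ consists of the real matrices
$$B_3P_2B_2P_1B_1,$$
where $B_i$ is block-diagonal for the $i$-th partition. Requiring every $B_i$ to be orthogonal gives the subclass $\mathcal A_3^{\mathrm{orth}}$.

For $N=pq$, the *perfect shuffle* $P$ is defined by $P(x\otimes y)=y\otimes x$ for $x\in\mathbb R^q$, $y\in\mathbb R^p$. Let $\mathcal X_{p,q}$ be the class $\mathcal A_3^{\mathrm{orth}}$ in which $P_1=P$, $P_2=P^\top$, the factors $B_1,B_3$ have $q$ blocks of size $p$, and $B_2$ has $p$ blocks of size $q$. All sets of matrices carry the topology induced by the ambient Euclidean space.

**Theorem 1.2.**

**(a)** *For all permutations and block sizes, $\mathcal A_3\cap\mathrm O(N)=\mathcal A_3^{\mathrm{orth}}$.*

**(b)** *For $p\ge2$ and $q\ge3$, the set $\mathcal X_{p,q}$ is not a topological manifold. It is not locally Euclidean at $Q_0\otimes I_p$ whenever $Q_0\in\mathrm O(q)$ has no zero in its first row or first column.*

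Aliev and Rakhuba [1, Appendix A] prove (a), and they prove (b) for $p=2$, $q\equiv2,3\pmod 4$ and $Q_0\in\mathrm{SO}(q)$ without zero entries. Their paper labels none of its own results a theorem, and we take this pair as its main theorem. Part (a) is the result that its list of contributions announces as proved, and part (b) has by far its longest proof. Its two-factor optimization algorithms are not treated here.

**1.1. Contributions.**

1. We derive (a) from three rules for the Gram–Schmidt process. The commutant lemma, the conjugation argument built on it, and the separate RQ factorization of [1] are not needed.
2. We obtain the local model behind (b) from two explicit homeomorphisms. They replace the lifting of angles, the $\varepsilon$-estimates, and the comparison of the fibres of two quotient maps in [1].
3. We show that the model is singular by factoring a map of degree two through it. This replaces the identification of its link and the orientability criterion of Davis [4], which caused the restriction on $q \bmod 4$. A deflation step then covers every $p$.

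**1.2. Structure of the paper.** Section 2 proves (a). Sections 3.1 and 3.2 prove (b) for $p=2$, which already contains the statement of [1]. Section 3.3 extends it to all $p$. No result of [1] is used in the proofs.

**Related Work.** The two-factor version of (a) is [6, Theorem 1], and the two-factor manifold structure is established in [2]. The geometry of two-factor products without orthogonality is studied in [10].

Several ideas below come from [1]. For (a), it is the plan of orthogonalizing the outer factors and using block triangularity for the middle one. For (b), they are the base point $Q_0\otimes I_2$, the cone of rank-one matrices as a local model, and the observation that polar factors of the blocks determine the outer rotations. Applying the Cayley transform to spaces of commuting matrices is a known device; see, for example, Gritschacher [7]. Householder deflation [5] and the local homology test for manifolds [8] are classical.

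## 2. Sufficiency of Orthogonal Blocks

For an invertible matrix $X$, let $\kappa(X)$ be the orthogonal matrix obtained by applying the Gram–Schmidt process to its columns from left to right.

**Lemma 2.1.** *Let $X$ be invertible, $Q$ orthogonal, $\Pi$ a permutation matrix, and $B$ invertible and block-diagonal. Then*
$$\kappa(QX)=Q\,\kappa(X),\qquad \kappa(B\Pi)=U\Pi,\qquad \kappa(XB)=\kappa(X)\,U',$$
*where $U$ and $U'$ are orthogonal and block-diagonal with the block sizes of $B$.*

*Proof.* The first rule holds because $Q$ preserves inner products. Let $E_1,E_2,\dots$ be the mutually orthogonal coordinate subspaces of the blocks of $B$.

Each column of $B\Pi$ lies in the same $E_\alpha$ as the corresponding column of $\Pi$. Gram–Schmidt never mixes vectors from orthogonal subspaces, so every column stays in its $E_\alpha$. Hence $U=\kappa(B\Pi)\Pi^\top$ preserves each $E_\alpha$.

If $t$ is the last index of a block, the first $t$ columns of $X$ and of $XB$ have the same span, and so do those of $\kappa(X)$ and $\kappa(XB)$. Thus $U'=\kappa(X)^\top\kappa(XB)$ preserves each $E_1\oplus\dots\oplus E_\alpha$. Being orthogonal, it preserves each $E_\alpha$. ∎

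*Proof of Theorem 1.2(a).* Clearly $\mathcal A_3^{\mathrm{orth}}\subseteq\mathcal A_3\cap\mathrm O(N)$. Conversely, let $Q=B_3P_2B_2P_1B_1$ be orthogonal. Then every $B_i$ is invertible, and
$$Q\,(B_1^{-1}P_1^\top)=(B_3P_2)\,B_2 .$$
Apply $\kappa$ to both sides. Lemma 2.1 gives
$$Q\,U_1P_1^\top=U_3P_2\,U_2,$$
where $U_i$ is orthogonal with the block structure of $B_i$. Therefore $Q=U_3P_2U_2P_1U_1^\top\in\mathcal A_3^{\mathrm{orth}}$. ∎

## 3. Failure of the Manifold Structure

Fix $p\ge2$ and $q\ge3$. Write $\mathcal X=\mathcal X_{p,q}$ and $d=q(q-1)/2\ge3$. We use three textbook facts.

- **Polar decomposition** [9, Chapter 8]. An invertible real matrix can be written uniquely as $LS$, and uniquely as $S'L$, with $L$ orthogonal and $S,S'$ symmetric positive definite. The factors depend continuously on the matrix.
- **Cayley transform.** The map $c(Z)=(I-Z)(I+Z)^{-1}$ is a homeomorphism from the skew-symmetric matrices $\mathfrak{so}(n)$ onto the open set of $U\in\mathrm O(n)$ with $I+U$ invertible. Its inverse is given by the same formula.
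- **Dimension and local homology** [8, Sections 2.1 and 2.B]. Suppose that a point $y$ of a metric space $Y$ has a neighborhood homeomorphic to $\mathbb R^s$. Then $H_k(Y,Y\setminus\{y\})$ is $\mathbb Z$ for $k=s$ and zero otherwise. Moreover, no ball of dimension greater than $s$ embeds in this neighborhood.

### 3.1. Reduction to Commuting Matrices

Since $P^\top\operatorname{diag}(U_1,\dots,U_p)P=\sum_kU_k\otimes e_ke_k^\top$, the set $\mathcal X$ consists of the matrices $M$ with $p\times p$ blocks
$$M_{ij}=W_iD_{ij}V_j,\qquad D_{ij}=\operatorname{diag}\big((U_1)_{ij},\dots,(U_p)_{ij}\big),\qquad 1\le i,j\le q,\tag{3.1}$$
where $W_i,V_j\in\mathrm O(p)$ and $U_k\in\mathrm O(q)$. We call $M_{i1}$ and $M_{1j}$ the *border blocks*.

For a set $\mathcal S$ of $q\times q$ matrices, put
$$\Sigma(\mathcal S)=\Big\{\sum_{k=1}^pS_k\otimes w_kw_k^\top\;:\;S_k\in\mathcal S,\ \ W=(w_1\ \cdots\ w_p)\in\mathrm O(p)\Big\}.$$
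The $(i,j)$ block of such a sum is $W\operatorname{diag}\big((S_1)_{ij},\dots,(S_p)_{ij}\big)W^\top$. Hence $\Sigma(\mathrm O(q))$ is the special case $W_i=W$, $V_j=W^\top$ of (3.1). Also, reading off the $d$ blocks above the diagonal identifies $\Sigma(\mathfrak{so}(q))$ with
$$\mathcal C_p=\{(A_1,\dots,A_d):\ A_l\in\mathbb R^{p\times p}\text{ symmetric, with a common orthonormal eigenbasis}\}.$$

Let $\mathrm O_+\subset\mathrm O(q)$ consist of the matrices with positive first row and first column. It contains, for example, the reflection exchanging $e_1$ and $q^{-1/2}(1,\dots,1)^\top$.

**Lemma 3.1.** *The matrices in $\mathcal X$ with symmetric positive definite border blocks are exactly those of $\Sigma(\mathrm O_+)$. In particular, $\Sigma(\mathrm O_+)$ is open in $\Sigma(\mathrm O(q))$.*

*Proof.* The block formula shows that the elements of $\Sigma(\mathrm O_+)$ have this property. Conversely, let $M$ in (3.1) have it. Then no $U_k$ has a zero in its first row or column. Sign changes of the rows and columns of $U_k$ can be absorbed into the $W_i$ and $V_j$, so we may assume that every $U_k\in\mathrm O_+$.

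For each border block,
$$M_{ij}=(W_iV_j)\,(V_j^\top D_{ij}V_j)$$
is now a polar decomposition of a positive definite matrix, so $W_iV_j=I$. Thus $W_i=V_1^\top=W_1$ and $V_j=W_1^\top$ for all $i,j$, that is, $M\in\Sigma(\mathrm O_+)$.

Openness follows because all blocks of elements of $\Sigma(\mathrm O(q))$ are symmetric, and positive definiteness is an open condition on symmetric matrices. ∎

**Proposition 3.2.** *Let $Q_0\in\mathrm O_+$ and $e=(2q-1)\dim\mathrm O(p)$. Then $\mathcal X$ near $Q_0\otimes I_p$ is homeomorphic to $\mathbb R^e\times\mathcal C_p$ near the origin, with $Q_0\otimes I_p$ corresponding to the origin.*

*Proof.* Consider the open set of $M\in\mathcal X$ with invertible border blocks. For such $M$, take the polar decompositions $M_{i1}=L_iS_{i1}$ and $L_1^\top M_{1j}=S_{1j}R_j$, noting that $R_1=I$. The matrix $S=(L_i^\top M_{ij}R_j^\top)_{ij}$ lies in $\mathcal X$ and has symmetric positive definite border blocks. By Lemma 3.1,
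$$M\longmapsto(L_1,\dots,L_q,R_2,\dots,R_q,S)$$
is a homeomorphism from this open set onto $\mathrm O(p)^{2q-1}\times\Sigma(\mathrm O_+)$, with inverse $M_{ij}=L_iS_{ij}R_j$. It sends $Q_0\otimes I_p$ to $(I,\dots,I,Q_0\otimes I_p)$.

Next, $\varphi(Z)=(Q_0\otimes I_p)\,c(Z)$ is a homeomorphism from $\mathfrak{so}(pq)$ onto an open subset of $\mathrm O(pq)$. The matrices $w_kw_k^\top$ are mutually orthogonal projections summing to $I_p$, so $\varphi$ acts term by term:
$$\varphi\Big(\sum_kZ_k\otimes w_kw_k^\top\Big)=\sum_kQ_0\,c(Z_k)\otimes w_kw_k^\top .$$
The same is true of its inverse $M\mapsto c\big((Q_0^\top\otimes I_p)M\big)$. Hence $\varphi$ identifies $\mathcal C_p\cong\Sigma(\mathfrak{so}(q))$ with an open subset of $\Sigma(\mathrm O(q))$, and $\varphi(0)=Q_0\otimes I_p$. Since $\Sigma(\mathrm O_+)$ is open in $\Sigma(\mathrm O(q))$, the claim follows. ∎

### 3.2. Blocks of Size Two

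**Lemma 3.3.** *For every $e\ge0$, the space $\mathbb R^e\times\mathcal C_2$ is not locally Euclidean at the origin.*

*Proof.* Encode the symmetric matrix $\left(\begin{smallmatrix}t+a&b\\ b&t-a\end{smallmatrix}\right)$ by $(t,a+\mathrm ib)\in\mathbb R\times\mathbb C$. The standard basis rotated by $\theta$ is an eigenbasis exactly when $a+\mathrm ib\in\exp(2\mathrm i\theta)\,\mathbb R$. So, with $n=e+d$, our space is
$$Y=\mathbb R^n\times\{\lambda x:\ \lambda\in\mathbb C,\ x\in\mathbb R^d\}\subset\mathbb R^n\times\mathbb C^d .$$

Suppose that the origin has a neighborhood in $Y$ homeomorphic to $\mathbb R^s$. Since $Y$ contains $\mathbb R^n\times\mathbb R^d$, we have $s\ge n+d>n+2$. Therefore $H_{n+2}(Y,Y\setminus\{0\})=0$.

Now consider the continuous maps
$$\mathbb R^n\times\mathbb C\xrightarrow{\ g\ }Y\xrightarrow{\ h\ }\mathbb R^n\times\mathbb C,\qquad g(y,\lambda)=(y,\lambda e_1),\quad h(y,z)=(y,\,z_1^2+\dots+z_d^2).$$
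Both send nonzero points to nonzero points, because $h(y,\lambda x)=(y,\lambda^2\|x\|^2)$. Their composite $(y,\lambda)\mapsto(y,\lambda^2)$ is, up to homotopy, a suspension of the squaring map of the circle. It therefore acts as multiplication by $2$ on
$$H_{n+2}(\mathbb R^{n+2},\mathbb R^{n+2}\setminus\{0\})\cong\mathbb Z .$$
But this homomorphism factors through $H_{n+2}(Y,Y\setminus\{0\})=0$, a contradiction. ∎

Proposition 3.2 and Lemma 3.3 show that $\mathcal X_{2,q}$ is not a manifold for any $q\ge3$. The next subsection is needed only to go beyond the block size considered in [1].

### 3.3. Blocks of Arbitrary Size

**Lemma 3.4.** *For all $p\ge2$ and $e\ge0$, the space $\mathbb R^e\times\mathcal C_p$ is not locally Euclidean at the origin.*

*Proof.* We use induction on $p$, starting from Lemma 3.3. Let $p\ge3$. Let $\mathcal U\subset\mathcal C_p$ be the open set of tuples for which the largest eigenvalue of $A_1$ is simple and has a unit eigenvector $w$ with $e_p^\top w<0$. On $\mathcal U$, the vector $w$ varies continuously and is an eigenvector of every $A_l$.

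If $H_w$ is the Householder reflection exchanging $w$ and $e_p$, then
$$H_wA_lH_w=\operatorname{diag}(A_l',a_l),\qquad A'\in\mathcal C_{p-1},\quad a\in\mathbb R^d .$$
The same equation recovers $A$ from $(w,a,A')$. Hence $\mathcal U$ is homeomorphic to the open subset $\{a_1>\lambda_{\max}(A_1')\}$ of
$$(\text{open hemisphere})\times\mathbb R^d\times\mathcal C_{p-1}\;\cong\;\mathbb R^{p-1+d}\times\mathcal C_{p-1}.$$

For $\varepsilon>0$, the tuple $A^\varepsilon=(\varepsilon e_pe_p^\top,0,\dots,0)$ lies in $\mathcal U$ and has $A'=0$. By induction, $\mathbb R^e\times\mathcal C_p$ is not locally Euclidean at $(0,A^\varepsilon)$. The locally Euclidean points form an open set, so letting $\varepsilon\to0$ finishes the proof. ∎

*Proof of Theorem 1.2(b).* Choose diagonal sign matrices $J,J'$ with $JQ_0J'\in\mathrm O_+$. The map $M\mapsto(J\otimes I_p)M(J'\otimes I_p)$ is a homeomorphism of $\mathcal X$, so we may assume that $Q_0\in\mathrm O_+$. Now apply Proposition 3.2 and Lemma 3.4. ∎

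**Corollary 3.5.** *For $p,q\ge2$, the set $\mathcal X_{p,q}$ is a topological manifold if and only if $q=2$.*

*Proof.* As observed in [1], for $q=2$ the CS decomposition [5, Section 2.5] writes every element of $\mathrm O(2p)$ in the form (3.1). Thus $\mathcal X_{p,2}=\mathrm O(2p)$. The remaining cases are Theorem 1.2(b). ∎

**Remark 1.** For $q\ge3$ the identity matrix is itself a singular point. Take $\Omega\in\mathfrak{so}(q)$ with nonzero off-diagonal entries. Theorem 1.2(b) applies to $Q_0=\exp(t\Omega)$ for small $t>0$, and $Q_0\otimes I_p\to I$ as $t\to0$.

## 4. Conclusion

Both three-factor results of [1] follow from standard matrix factorizations and one degree computation. The new argument also settles the manifold question for the whole family $\mathcal X_{p,q}$. It does not address that question for other permutations, since Lemma 3.1 relies on the blocks $D_{ij}$ being diagonal.
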